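# Exchanging Gate Functions with One Additional Layer

Claude

*Autonomous unpublished manuscript*

**Abstract**

DasGupta and Schnitger showed that the exponential function, the logarithm, roots, non-polynomial rational functions and the standard sigmoid all simulate spline circuits of size $s$ with error $2^{-s}$. Their simulation increases size polynomially and depth by a constant factor. We show that depth $d+1$ suffices for circuits of depth $d$. For the sigmoid and for rational functions without real poles, depth $d$ suffices.

For all other functions in the list the additional layer cannot be avoided. We prove this for depth 2 in the original model, and for every fixed depth provided the simulating circuit has Lipschitz-bound at most $2^{s^{2-\varepsilon}}$. At fixed depth our simulations need only Lipschitz-bound $2^{O(s)}$.

Finally, every powerful class of gate functions, and also the sine function, simulates splines in depth $d+O(1)$ with size $s^{O(d)}$, and in depth $(1+\varepsilon)d+O(1)$ with polynomial size.

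## 1 Introduction

We study how much depth a feedforward neural network loses when its gate function is exchanged for another one. We use the model of (DasGupta and Schnitger, 1993) and write [DS] for the full version of that paper.

**Definition 1.1** **(a)** *A $\Gamma$-circuit $C$ is a directed acyclic graph with sources $x_1,\dots,x_n\in[-1,1]$ and one sink. Every vertex $v$ other than a source forms an affine combination $u_v$ of the values of its predecessors, given by weights and a threshold. The combination at the sink is the function $F_C$ computed by $C$. The remaining vertices are gates and output $\gamma_v(u_v)$, where $\gamma_v\in\Gamma$.*

**(b)** *The level of a vertex is the length of a longest path to it from a source. The depth of $C$ is the level of the sink. The size of $C$ is the number of vertices other than sources.*

**(c)** *$C$ has Lipschitz-bound $L$ if*

- *all weights and thresholds are fractions whose numerators and denominators have absolute value at most $L$,*
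- *all gates output values in $[-L,L]$, and*
- *each $\gamma_v$ is defined and $L$-Lipschitz on the points within distance 1 of the interval $J_v=u_v([-1,1]^n)$.*

**(d)** *A spline circuit with parameter $s$ has size at most $s$, at most $2^s$ inputs and Lipschitz-bound $2^s$. Its gate functions are continuous piecewise polynomials with one knot and degree at most $s$.*

We divide the gate functions treated in [DS] into two groups.

**Definition 1.2** *The one-sided gate functions are $e^x$, $\ln x$, the roots $x^\alpha$ with domain $x>0$ and $\alpha\notin\{0,1,2,\dots\}$, and the rational functions with a real pole. The two-sided gate functions are $\sigma(x)=1/(1+e^{-x})$ and the non-polynomial rational functions without real poles. Functions of either kind are called standard.*

By Theorem 1.1 of [DS], every standard gate function simulates spline circuits of depth $d$ with error $2^{-s}$, size $(s+1)^k$, Lipschitz-bound $2^{(s+1)^k}$ and depth $k(d+1)$, for some constant $k$. We are interested in the following question.

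> What is the smallest depth in which such a simulation is possible?

One layer of one-sided gates cannot approximate a steep ramp efficiently (see Theorem 1.2(c)). Hence a simulation that replaces each gate by its own subcircuit at least doubles the number of hidden layers. Our first result shows that this price has to be paid only once.

**Theorem 1.1** *For every standard $\gamma$ there is a constant $c$ with the following property. Each spline circuit of depth $d$ and parameter $s$ can be approximated over $[-1,1]^n$, with error at most $2^{-s}$, by a $\{\gamma\}$-circuit of size at most $(s+1)^c$ and Lipschitz-bound $2^{cd^5s}$. Its depth is at most*

**(a)** *$d+1$, if $\gamma$ is one-sided,*

**(b)** *$d$, if $\gamma$ is two-sided.*

We may assume $d\le s$, so this is a simulation in the sense of [DS]. Conversely, standard gates have spline approximations of depth 2 ([DS], Proposition 2.2). Thus any two standard gate functions simulate each other with at most one additional layer.

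Our second result gives matching lower bounds.

**Theorem 1.2** *Fix a standard $\gamma$, a depth $d\ge2$ and $0<\varepsilon\le1$. For all sufficiently large $s$ there is a spline circuit of depth $d$ and parameter $s$, all of whose gates are $\max(0,x)$, which computes a function $f:[-1,1]^n\to[-1,1]$ with $n\le s$ and the following properties.*

**(a)** *If $\gamma$ is one-sided, then every $\{\gamma\}$-circuit of depth at most $d$ and Lipschitz-bound $2^{s^{2-\varepsilon}}$ that approximates $f$ with error at most $1/2$ has size at least $2^{s^{\varepsilon/d}}/s$.*

**(b)** *If $\gamma$ is two-sided, then the same holds for depth at most $d-1$.*

**(c)** *If $\gamma$ is one-sided and $d=2$, then no $\{\gamma\}$-circuit of depth at most 2, with size and Lipschitz-bound at most $2^{2^{s/10}}$, approximates $f$ with error at most $1/2$.*

By (c), the bound $d+1$ cannot be replaced by $d$ in the model of [DS]. By (a) and (b), Theorem 1.1 gives the exact optimal depth for *each* fixed $d$, if we allow polynomial size and Lipschitz-bound $2^{s^k}$ with $1<k<2$. We do not settle the case $d\ge3$, $k\ge2$.

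[DS] also simulate splines, again with a constant factor in depth, by a much larger family of *powerful* classes. They ask whether the sine function has the approximation power of the sigmoid.

**Theorem 1.3** *Let $\Gamma$ be powerful in the sense of [DS], or let $\Gamma=\{\sin\}$. There is a constant $c$ such that each spline circuit of depth $d$ and parameter $s$ can be approximated with error at most $2^{-s}$ by $\Gamma$-circuits*

**(a)** *of depth at most $d+c$, size at most $(s+1)^{cd}$ and Lipschitz-bound $2^{(s+1)^{cd}}$,*

**(b)** *of depth at most $(1+\varepsilon)d+c$, size at most $(s+1)^k$ and Lipschitz-bound $2^{(s+1)^k}$, for any $\varepsilon>0$ and a suitable $k=k(\Gamma,\varepsilon)$.*

In particular the answer to their question is positive.

Several depth comparisons have appeared since [DS]. Telgarsky (2017) replaces each gate $\max(0,x)$ by a rational gate whose degree grows with the precision, using (Newman, 1964). Boullé, Nakatsukasa and Townsend (2020) use rational gates of fixed degree and let depth grow. Theorem 1.1(b) is close to this work, and to the sigmoidal approximations discussed in (Huybrechs and Trefethen, 2024). Zhang, Lu and Zhao (2024) simulate $\max(0,x)$ by many gate functions while at most doubling the number of hidden layers, and by some, such as softplus, with no increase. Their size bounds do not depend on the error, but their class contains no one-sided function. For Boolean threshold circuits, one additional layer is known to suffice for removing large weights (Goldmann, Håstad and Razborov, 1992).

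The lower bound closest to ours is the depth hierarchy of Safran (2026) for the gate $\max(0,x)$, which holds for unrestricted weights. We borrow his idea of using one layer to create exponentially many small copies of a hard function. In his setting a layer of the competing circuit is linear on most copies and can be removed. Smooth gates cannot be removed in this way. We instead keep track of a complex domain on which they stay holomorphic and bounded.

Section 2 proves Theorem 1.1, section 3 proves Theorem 1.2 and section 4 proves Theorem 1.3. Section 5 lists open problems.

## 2 Simulating with one additional layer

We pass through the auxiliary gate functions
$$\rho(x)=\frac1{1+x^2}\qquad\text{and}\qquad g(x)=e^{-x^2}.$$
Only the step from $g$ to the exponential function will cost a layer. Implied constants depend on the gate function only.

### 2.1 Approximating single gates

**Definition 2.1** *Let $p\ge2$. A function has a short $\gamma$-sum over an interval $J$ if it is approximated over $J$, with error at most $2^{-p}$, by an expression*
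$$\lambda_0+\sum_j\lambda_j\gamma(a_ju+b_j)$$
*with $p^{O(1)}$ terms and with real parameters of absolute value at most $2^{O(p)}$. We require that $\gamma$ is defined, bounded by $2^{O(p)}$ and $2^{O(p)}$-Lipschitz within distance 2 of each interval $a_jJ+b_j$.*

We compose such approximations by replacing $p$ with a constant multiple of $p$. In intermediate steps we allow complex $\lambda_j$, since for a real function we can take real parts at the end.

Most of our sums come from discretizing integrals, a standard technique (see, e.g., Beylkin and Monzón, 2010; Gopal and Trefethen, 2019).

**Fact 2.1** *Let $T\subset\mathbb C$ be a segment of length $|T|$. Let $h$ be holomorphic and bounded by $M$ on the disc of radius $|T|$ around the midpoint of $T$. Then Gaussian quadrature with $N$ nodes approximates $\int_Th$ with error at most $4^{1-N}M|T|$.*

Indeed, the rule is exact for the Taylor polynomial of degree $2N-1$, which is within $2M4^{-N}$ of $h$ on $T$. The absolute values of the quadrature weights sum to $|T|$.

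**Lemma 2.1** **(a)** *Let $\gamma$ be a two-sided rational function. There are a non-real $z_0$ and an integer $\beta\ge1$ such that $(x-z_0)^{-\beta}$ has a short $\gamma$-sum, with complex coefficients, over $[-2^p,2^p]$.*

**(b)** *Let $\gamma\ne\exp$ be one-sided. There is $\beta>0$ such that $u^{-\beta}$ has a short $\gamma$-sum over $[1,2^p]$.*

**Proof.** Let $V$ be the complex span of the functions $x^i\gamma^{(j)}(x)$ with $0\le i\le j$. It is closed under $\frac d{dx}$ and $x\frac d{dx}$. We claim that $V$ contains a pure power $(x-z_0)^{-\beta}$ with $\beta>0$. For the logarithm and for roots we differentiate sufficiently often and take $z_0=0$.

For rational $\gamma$, let $z_0$ be the largest real pole if there is one, and an arbitrary pole otherwise. Put $E_{z,k}=(x-z)\frac d{dx}+k$. If a function has a pole of order $k$ at $z$, then $E_{z,k}$ lowers this order, keeps all other poles and creates no new ones. Hence we can remove the poles different from $z_0$ one after the other. Differentiation then removes the polynomial part and leaves $\sum_{k=1}^{\beta}c_k(x-z_0)^{-k}$ with $c_\beta\neq0$. The operators $E_{z_0,1},\dots,E_{z_0,\beta-1}$ isolate the last term.

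Now $x^i\gamma^{(j)}(x)$ is the derivative $\partial_a^i\partial_b^{j-i}\gamma(ax+b)$ at $(a,b)=(1,0)$. Replace it by a difference quotient with step $h$. For $|x|\le2^{O(p)}$, and $x\ge z_0+4$ in case (b), the error is at most $h2^{O(p)}$ and the coefficients are at most $h^{-O(1)}$. So $h=2^{-Cp}$, for a large constant $C$, gives a short sum. In case (b) we finally substitute $x=z_0+4u$. □

The next lemma lets us trade a complex threshold for several real ones.

**Lemma 2.2** *Let $\Omega=\{\omega:\frac12<|\omega|<4,\ |\arg\omega|<\frac{7\pi}8\}$ and $t_j=2+j/N$ for $1\le j\le N$. There is an absolute constant $r<1$ with the following property. If $|\zeta|=1$ and $|\arg\zeta|\le\frac{3\pi}4$, then there are $\lambda_j\in\mathbb C$ with $|\lambda_j|\le2^{O(N)}$ such that*
$$\Big|h(\zeta)-\sum_{j=1}^N\lambda_jh(t_j)\Big|\le r^N\sup_\Omega|h|$$
*for all bounded holomorphic functions $h$ on $\Omega$.*

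**Proof.** Map $\Omega$ conformally onto the unit disc by $\varphi$ with $\varphi(\zeta)=0$. Let $B$ be the Blaschke product with zeros $w_j=\varphi(t_j)$. Pseudo-hyperbolic distance is conformally invariant. So by compactness there are absolute constants $r<1$ and $a>0$ such that $|w_j|\le r$ and such that $w_i,w_j$ have pseudo-hyperbolic distance at least $a|i-j|/N$. Therefore $|B(0)|\le r^N$ and
$$|B'(w_j)|\ge(a/N)^{N-1}(j-1)!\,(N-j)!\ge2^{-O(N)}.$$
Apply the residue theorem to $h(\varphi^{-1}(w))\,B(0)/(wB(w))$ on circles tending to the unit circle. The claim follows with $\lambda_j=-B(0)/(w_jB'(w_j))$, since $|B(0)/w_j|\le1$. □

**Proposition 2.1** *Let $J\subseteq[-2^p,2^p]$ be a closed interval.*

**(a)** *Let $f$ be a spline with one knot and degree at most $p$, which is bounded by $2^p$ and $2^p$-Lipschitz on $J$. Then $f$ has a short $\gamma$-sum over $J$ for each two-sided rational $\gamma$, in particular for $\rho$.*

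**(b)** *$\rho$ has a short $g$-sum over $J$.*

**(c)** *$g$ has a short $\sigma$-sum over $J$.*

**(d)** *$u^2$ has a short $\exp$-sum over $J$.*

**(e)** *$\exp$ has a short $\gamma$-sum over $[-2^p,p]$ for each one-sided $\gamma$.*

**Proof.** **(a)** Let $J=[a,b]$. By introducing an artificial knot if necessary, we may assume that the knot $\xi$ lies in $J$. By symmetry it suffices to approximate the function that equals $f(u)-f(\xi)$ for $u>\xi$ and $0$ otherwise. If $b-\xi\le2^{-2p-2}$, we approximate it by $0$.

Otherwise put $v=(u-\xi)/(b-\xi)\in[-2^{O(p)},1]$. For $v>0$ our function is a polynomial $P(v)$ with $P(0)=0$. Since $P$ has degree at most $p$ and is bounded by $2^{p+1}$ on $[0,1]$, its coefficients are at most $2^{O(p)}$.

Take $z_0,\beta$ from Lemma 2.1(a). Let $G$ be the polynomial divisible by $z^\beta$ with $G^{(\beta-1)}=P$. Integrating around the triangle with corners $0,\,2-2i,\,2+2i$, we obtain
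$$\frac{(\beta-1)!}{2\pi i}\oint\frac{G(z)}{(z-v)^\beta}\,dz=\begin{cases}P(v)&0<v\le1,\\0&v\le0.\end{cases}$$
We have $|z-v|\ge|z|/\sqrt2$ on the slanted sides and $|z-v|\ge1$ on the vertical side. So the integrand is at most $2^{O(p)}$, and we may omit the parts with $|\mathrm{Im}\,z|<2^{-Cp}$ for a large constant $C$.

Cut the rest into $O(p)$ segments, each at most half as long as its distance from the real axis. Fact 2.1 applies with $M=2^{O(p)}$ and gives a combination of $O(p^2)$ functions $(v-z)^{-\beta}$. Each of these equals $A^\beta(Av+B-z_0)^{-\beta}$ for the real numbers $A=\mathrm{Im}\,z_0/\mathrm{Im}\,z$ and $B=z_0-Az$, which are at most $2^{O(p)}$ in absolute value. Now apply Lemma 2.1(a).

**(b)** We have $\rho(u)=\int_0^\infty e^{-t}e^{-tu^2}dt$, and the integrand is bounded by 1 for $\mathrm{Re}\,t>0$. Restrict the integral to $[2^{-p-2},p+2]$. Cut this range into $O(p)$ segments, each no longer than its distance from $0$, and apply Fact 2.1. The resulting terms are multiples of $g(\sqrt t\,u)$.

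**(c)** Put
$$\mu(t)=\frac{g(t+i\pi)-g(t-i\pi)}{2\pi i}=-\frac1\pi e^{\pi^2-t^2}\sin(2\pi t).$$
The Fourier transforms of $\sigma'$ and $\mu$ are $\pi\omega/\sinh(\pi\omega)$ and $\frac i\pi\sinh(\pi\omega)\hat g(\omega)$. Hence $\sigma'*\mu=g'$, and therefore
$$g(u)=\int_{-\infty}^\infty\mu(t)\,\sigma(u-t)\,dt.$$
The integrand is bounded by a constant for $|\mathrm{Im}\,t|\le1$. Restrict to $|t|\le O(p)$ and apply Fact 2.1 to segments of length 1.

**(d)** Use $(e^{hu}+e^{-hu}-2)/h^2$ with $h=2^{-3p}$.

**(e)** We may assume $\gamma\neq\exp$. Since $e^x=e^pe^{-(p-x)}$, it suffices to treat $e^{-u}$ for $0\le u\le2^{O(p)}$. Take $\beta$ from Lemma 2.1(b). Hankel's formula gives
$$e^{-u}=\frac{\Gamma(\beta)}{2\pi i}\int_He^z(z+u)^{-\beta}dz.$$
Here $\Gamma(\beta)$ is Euler's gamma function, and $H$ consists of the rays $1+te^{\pm3\pi i/4}$, $t\ge0$, oriented upwards. The points of $H$ satisfy $|\arg z|\le3\pi/4$ and have distance at least $1/\sqrt2$ from $(-\infty,0]$.

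Restrict to $t\le O(p)$ and apply Fact 2.1 to segments of length $1/2$. We get a combination of $O(p^2)$ functions $(z+u)^{-\beta}$ with $z\in H$. For each such $z$, the function $h(\omega)=(|z|\omega+u)^{-\beta}$ is bounded on $\Omega$ by a constant independent of $u$. By Lemma 2.2 with $\zeta=z/|z|$ and $N=O(p)$, we can replace $(z+u)^{-\beta}$ by a combination of the functions $(|z|t_j+u)^{-\beta}$. Since $|z|t_j\ge1$, Lemma 2.1(b) applies to these. □

For $\gamma(x)=1/x$, part (e) is a variant of the approximation of $e^{-u}$ by rational functions with real poles in (Saff, Schönhage and Varga, 1976).

### 2.2 Approximating circuits

It is convenient to round weights only at the end. A *real circuit with bound $2^W$*, where $W\ge1$, satisfies Definition 1.1(c) for $L=2^W$, except that weights and thresholds are arbitrary numbers in $[-2^W,2^W]$. We also require that its size and its number of inputs are at most $2^W$.

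The following lemma repeats the error analysis of ([DS], Proposition 2.1) and keeps track of depth.

**Lemma 2.3** *Let $C$ be a real circuit of depth at most $d$, size $S$ and bound $2^W$, where $d\ge2$. Put $p=6dW$. Assume that each $\gamma_v$ has a short $\gamma$-sum over the points within distance $1/2$ of $J_v$. Then a real $\{\gamma\}$-circuit of depth at most $d$, size $Sp^{O(1)}$ and bound $2^{O(p)}$ approximates $C$ with error at most $2^{-W}$. With an additional error of at most $2^{-W}$, it can be rounded to a circuit with Lipschitz-bound $2^{O(dp)}$.*

**Proof.** Replace each gate by the gates of its sum, and absorb the outer coefficients into the affine combinations formed by its successors. This does not increase depth.

Suppose that the gates up to level $i$ are approximated with error $\varepsilon_i$. Then the affine combinations on level $i+1$ have error at most $2^{2W+1}\varepsilon_i$. As long as this is at most $1/2$, we have
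$$\varepsilon_{i+1}\le2^{3W+1}\varepsilon_i+2^{-p}.$$
By induction $\varepsilon_i\le2^{5Wi-p}$, and all affine combinations have error at most $2^{5dW-p}=2^{-W}$.

Now round all weights and thresholds to multiples of $2^{-q}$. The errors caused by rounding satisfy $\varepsilon_{i+1}\le2^{O(p)}(\varepsilon_i+2^{-q})$. So for a suitable $q=O(dp)$ no affine combination changes by more than $2^{-W}$. The distance 2 of Definition 2.1 then leaves the distance 1 required by Definition 1.1(c). □

Call a circuit *separated* if each vertex reads only sources or only gates. The construction of Lemma 2.3 preserves this property.

An exponential gate computes $g(u)$ if it is given $u^2$. We avoid spending a layer on each squaring by computing, together with the gates of a level, all their pairwise products. The closure of Gaussians under multiplication, familiar from density proofs (Hartman, Keeler and Kowalski, 1990), lets us maintain these products from level to level.

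**Lemma 2.4** *Let $C$ be a separated real $\{g\}$-circuit of depth $d$, size $S$ and bound $2^W$. Then $F_C$ is computed exactly by a real $\{x^2,\exp\}$-circuit of depth at most $d+1$, size $O(S^2)$ and bound $2^{O(W)}$.*

**Proof.** Let $y_v=\exp(-u_v^2)$ be the output of gate $v$. For each gate $v$, and each pair $v,v'$ of not necessarily distinct gates, we introduce gates
$$Y_v=\exp(-U_v),\qquad Y_{v,v'}=\exp(-U_v-U_{v'}).$$
If $v$ reads only sources, then $U_v$ is the output of a squaring gate applied to $u_v$. Otherwise $u_v=\sum_aw_ay_a-t$, and $U_v$ stands for the affine combination
$$U_v=\sum_{a,b}w_aw_bY_{a,b}-2t\sum_aw_aY_a+t^2.$$
By induction on the level, $U_v=u_v^2$, $Y_v=y_v$ and $Y_{v,v'}=y_vy_{v'}$. The same induction shows that $Y_v$ and $Y_{v,v'}$ have level at most $\ell+1$ whenever $v$ and $v'$ have level at most $\ell$.

The sink reads $Y_v$ in place of $y_v$, and unused gates are deleted. All exponential gates receive non-positive inputs, so the bound is $2^{O(W)}$. □

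**Proof of Theorem 1.1.** We may assume $2\le d\le s$. For each vertex that reads both sources and gates, we collect the contribution of the sources in a new identity gate on level 1. This gives a separated spline circuit of the same depth, with size at most $2s$ and with bound $2^W$, where $s+3\le W=O(s)$.

For one-sided $\gamma$ we now change gate functions along the chain
$$\text{splines}\xrightarrow{(a)}\{\rho\}\xrightarrow{(b)}\{g\}\xrightarrow{\text{Lemma 2.4}}\{x^2,\exp\}\xrightarrow{(d)}\{\exp\}\xrightarrow{(e)}\{\gamma\}.$$
A letter denotes an application of Lemma 2.3 with that part of Proposition 2.1. The intervals in Proposition 2.1 are large enough: under a bound $2^W$ all gate inputs have absolute value at most $2^{3W+2}$, and the inputs of exponential gates are at most $W$.

Only Lemma 2.4 increases depth. Each step increases size polynomially. The four applications of Lemma 2.3 and the final rounding each multiply the logarithm of the bound by $O(d)$. Their total error is at most $5\cdot2^{-s-3}<2^{-s}$.

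For a two-sided rational function we use (a) alone. For $\sigma$ we use (a), (b) and (c). In both cases depth does not increase. □

## 3 The additional layer is necessary

### 3.1 The hard function

Fix integers $d\ge2$ and $w\ge m\ge1$. Put
$$R=2^w,\qquad n_\ell=(m+1)^{d-1-\ell}\quad(1\le\ell\le d-1),\qquad n=n_1.$$
We use the ramp
$$\chi(t)=\max(0,t+1)-\max(0,t-1)-1,$$
which is the identity on $[-1,1]$ and equals $\pm1$ outside.

For $\ell<d-1$ we write a point of $\mathbb R^{n_\ell}$ as $(x,y)$, with coordinates $x_{ij}$ and $y_i$ for $1\le i\le n_{\ell+1}$ and $1\le j\le m$. Define $\Psi_\ell:\mathbb R^{n_\ell}\to\mathbb R^{n_{\ell+1}}$ by
$$\theta_i(x)=\sum_{j=1}^m2^{-j}\chi(2x_{ij}),\qquad\Psi_\ell(x,y)_i=R^2\big(\chi(y_i)-\theta_i(x)\big).$$
Finally set
$$f_{d-1}(z)=\chi(Rz),\qquad f_\ell=f_{\ell+1}\circ\Psi_\ell,\qquad f(z)=f_1(R^2z).$$

Each $\Psi_\ell$ needs one layer, and so does $f_{d-1}$. Hence $f$ is computed with gates $\max(0,x)$ in depth $d$ and size $1+2\sum_\ell n_\ell\le4n$. All weights and thresholds are integers, and the Lipschitz-bound is $4R^3=2^{3w+2}$.

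Suppose that $\frac12\le|x_{ij}|\le1$ for all $i,j$. Then $\theta_i(x)=\sum_j2^{-j}\,\mathrm{sign}(x_{ij})$. For $z\in[-1,1]^{n_{\ell+1}}$ the point $(x,\theta(x)+z/R^2)$ lies in $[-1,1]^{n_\ell}$, and
$$f_\ell\big(x,\theta(x)+z/R^2\big)=f_{\ell+1}(z).\tag1$$
Thus $f_\ell$ contains a small copy of $f_{\ell+1}$ at each point $(x,\theta(x))$.

### 3.2 The lower bound

We first record what the Lipschitz-bound says about standard gates.

**Lemma 3.1** *For each standard $\gamma$ there are constants $0<c_0\le\frac14$ and $c_1\ge1$ with the following property. Let $C$ be a $\{\gamma\}$-circuit whose size, number of inputs and Lipschitz-bound are at most $2^W$, where $W\ge1$.*

**(a)** *If $v$ is a gate and $u\in J_v$, then $\gamma$ extends holomorphically to the disc $|z-u|<c_0(1+|u|)$ and is bounded there by $2^{c_1W}$.*

**(b)** *If $\gamma$ is one-sided and $v$ is a gate of level 1 with $u_v=b+\sum_ia_ix_i$, then $\sum_i|a_i|\le|b|+c_1W$.*

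**Proof.** **(a)** We have $|u|\le2^{3W+2}$.

- For the exponential function $u\le W$, so $\mathrm{Re}\,z\le2W$ on the disc.
- For the logarithm and for roots $u\ge1$, so the radius is at most $u/2$.
- For a rational function, $u$ has distance at least 1 from the real poles. So for small $c_0$ it has distance at least $2c_0(1+|u|)$ from all poles.
- For $\sigma$, each point of the disc satisfies $|\mathrm{Im}\,z|\le1$ or $|\mathrm{Re}\,z|\ge2$, and hence $|\sigma(z)|\le2$.

In each case the bound $2^{O(W)}$ follows.

**(b)** The interval $J_v$ has endpoints $b\pm\sum_i|a_i|$. For the exponential function its right endpoint is at most $W$. In all other cases it avoids a fixed real number, namely $0$ or a real pole. □

We also need an elementary inequality of Remez type. Let $\|P\|$ be the largest absolute value of a coefficient of the polynomial $P$.

**Lemma 3.2** *Let $0<t\le1$ and let $X_1,\dots,X_n$ be random variables in $[-1,1]$. Assume that, conditioned on $X_1,\dots,X_{i-1}$, the variable $X_i$ falls into any given open interval of length $2t$ with probability at most $4t$. If $P$ has degree at most $D$, then*
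$$|P(X_1,\dots,X_n)|\ge(t/3)^{nD}\|P\|$$
*with probability at least $1-4tnD$.*

**Proof.** First let $n=1$ and $P(x)=a\prod_j(x-z_j)$. With probability at least $1-4tD$ we have $|X_1-z_j|\ge t$ for all $j$. In that case
$$1+|z_j|\le2+|X_1-z_j|\le\frac3t|X_1-z_j|.$$
The claim follows, since $\|P\|\le|a|\prod_j(1+|z_j|)$.

In general we substitute the variables one at a time. In step $i$ we regard the coefficients of the monomials in the later variables as polynomials in the $i$-th variable. We apply the case $n=1$ to one of largest norm. □

**Proposition 3.1** *For each standard $\gamma$ there is a constant $c$ with the following property. Let $W\ge w\ge c$, and let $C$ be a $\{\gamma\}$-circuit of size $S$ with Lipschitz-bound $2^W$. Let its depth be at most $d$ if $\gamma$ is one-sided, and at most $d-1$ otherwise. Assume that*

**(i)** *$W\le w^2/(cmn)$ and $S\le2^m/w$, or*

**(ii)** *$d=2$, $W\le2^{w/3}$ and $S\le2^W$.*

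*Then $C$ does not approximate $f$ over $[-1,1]^n$ with error at most $1/2$.*

**Proof.** In both cases $S,n\le2^W$, so Lemma 3.1 applies. For large $c$ we also have $W\le2^{w/3}$ in both cases. If $\gamma$ is two-sided, we add 1 to the level number of every gate. Thus all gates have level at most $d-1$, and gates of level 1, if there are any, are one-sided.

Let $\Delta_\ell=\{z\in\mathbb C^{n_\ell}:|z_i|<R\text{ for all }i\}$.

**Claim 1** *For $1\le\ell\le d-1$ there is a real affine map $A_\ell:[-1,1]^{n_\ell}\to[-1,1]^n$ such that*

- *$f\circ A_\ell=f_\ell$, and*
- *the value of each source and of each gate of level at most $\ell$, composed with $A_\ell$, extends to a holomorphic function on $\Delta_\ell$ bounded by $2^{c_1W}$.*

We begin with a consequence of the claim for a given $\ell$. Let $v$ be a vertex whose predecessors all have level at most $\ell$. Then $h_v=u_v\circ A_\ell$ is holomorphic on $\Delta_\ell$ and bounded there by $2^{O(W)}$. Let $P_v$ be its Taylor polynomial at $0$ of total degree $D$. If all $|z_i|\le2$, Cauchy's estimate for $\tau\mapsto h_v(\tau z)$ on $|\tau|<R/2$ gives $|h_v(z)-P_v(z)|\le2^{O(W)}(2/R)^D$. Hence we can fix an integer $1\le D=O(W/w)$, independent of $\ell$ and $v$, such that
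$$|h_v(z)-P_v(z)|\le c_0/8\qquad\text{whenever all }|z_i|\le2.\tag2$$

We prove the claim by induction. Put $A_1(z)=z/R^2$. Consider a gate of level 1, which receives $b+\sum_ia_iz_i/R^2$. By Lemma 3.1(b), for $z\in\Delta_1$ this differs from $b$ by at most
$$(|b|+c_1W)/R<c_0(1+|b|).$$
Lemma 3.1(a) with $u=b$ now gives the claim for $\ell=1$. Observe that we have dealt with the first layer of $C$ without giving up a layer of $f$.

Assume the claim for some $\ell<d-1$. Then $d\ge3$, so (i) holds. For large $c$ it implies
$$(m+5)nD\le w/2.\tag3$$
Choose the $x_{ij}$ independently and uniformly from $[-1,-\frac12]\cup[\frac12,1]$, and let $q=(x,\theta(x))$.

The numbers $\theta_i(x)$ are independent, and each is uniform on $2^m$ points with spacing $2^{1-m}$. They encode exactly the signs of the $x_{ij}$. Conditioned on them, the $x_{ij}$ are independent and uniform on intervals of length $1/2$. So Lemma 3.2 applies to $q$ with $t=2^{-m}$, if we list the coordinates $\theta_i(x)$ first.

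By (3) and (i) we have $4tnDS<1$. Hence we can fix $q$ such that
$$|P_v(q)|\ge2^{-(m+2)nD}\|P_v\|\qquad\text{for all gates }v\text{ of level }\ell+1.\tag4$$

Let $z$ be a complex point with $|z_i-q_i|\le1/R$ for all $i$. The polynomial $P_v$ has at most $(D+1)^n\le2^{nD}$ monomials, and each of them changes by at most $D2^D/R$ between $q$ and $z$. With (3) and (4) we obtain
$$|P_v(z)-P_v(q)|\le2^{3nD-w}\|P_v\|\le2^{-w/2}|P_v(q)|\le\frac{c_0}2|P_v(q)|.$$
Together with (2) this yields
$$|h_v(z)-h_v(q)|\le\frac{c_0}4+\frac{c_0}2\Big(|h_v(q)|+\frac{c_0}8\Big)<c_0\big(1+|h_v(q)|\big).$$
Since $q$ lies in the real cube, $h_v(q)\in J_v$. By Lemma 3.1(a), $\gamma(h_v(z))$ is therefore holomorphic and bounded by $2^{c_1W}$ for these $z$. We set
$$A_{\ell+1}(z')=A_\ell\big(x,\theta(x)+z'/R^2\big).$$
For $z'\in\Delta_{\ell+1}$ the argument of $A_\ell$ is within $1/R$ of $q$ in each coordinate. So the second requirement of the claim holds for $\ell+1$. The first one is (1). This proves the claim.

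Finally we take $\ell=d-1$, so that $n_\ell=1$, and apply (2) to the sink. If $C$ had error at most $1/2$, then a real univariate polynomial $P$ of degree at most $D$ would approximate $\chi(Rz)$ over $[-1,1]$ with error at most $3/4$. Then $|P|\le2$ on $[-1,1]$ and $P(1/R)-P(-1/R)\ge1/2$. Markov's inequality gives $R/4\le2D^2$. This is false for large $w$, since $D=O(2^{w/3})$. □

**Proof of Theorem 1.2.** Take $w=\lfloor(s-2)/3\rfloor$ and $m=\lfloor s^{\varepsilon/d}\rfloor$. Then
$$mn\le(m+1)^{d-1}=o(s^\varepsilon).$$
For large $s$ the circuit for $f$ thus has size at most $4n\le s$ and Lipschitz-bound $2^s$.

For (a) and (b) put $W=s^{2-\varepsilon}$. For large $s$ we have $w\le W\le w^2/(cmn)$. By Proposition 3.1(i), an approximating circuit has size more than $2^m/w\ge2^{s^{\varepsilon/d}}/s$.

For (c) apply Proposition 3.1(ii) with $W=2^{s/10}$. □

## 4 Other gate functions

In this section, a circuit has *cost* at most $M$ if it has size at most $M$ and Lipschitz-bound $2^M$. We use only the following two properties of a class $\Gamma$.

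**(P)** Every polynomial of degree at most $M$, whose coefficients are fractions with numerators and denominators at most $2^M$ in absolute value, is approximated over $[-2^M,2^M]$ with error $2^{-M}$ by a $\Gamma$-circuit of depth 2 and cost $\mathrm{poly}(M)$.

**(Q)** The function $1/x$ is approximated over $[1,2^M]$ with error $2^{-M}$ by a $\Gamma$-circuit of constant depth and cost $\mathrm{poly}(M)$.

Powerful classes satisfy (P) by Proposition 2.4 of [DS], and (Q) by Lemma 2.1(c) and Theorem 3.1 of [DS]. The sine function is non-trivially smooth in the sense of [DS], by its Taylor series at $0$, so their Proposition 2.4 gives (P) for it as well.

The circuits below have size $\mathrm{poly}(M)$. Their weights are at most $2^{\mathrm{poly}(M)}$. The same holds for the values and Lipschitz constants of their gates, on neighborhoods of radius $2^{-\mathrm{poly}(M)}$ of the inputs they receive. By the recurrence in Lemma 2.3, it suffices to approximate each gate on such a neighborhood with error $2^{-\mathrm{poly}(M)}$. Call a gate *mild* if this can be done by a polynomial of degree $\mathrm{poly}(M)$ with coefficients at most $2^{\mathrm{poly}(M)}$. After rounding the coefficients, (P) replaces mild gates without increasing depth.

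**Lemma 4.1** *$\{\sin\}$ satisfies (Q).*

**Proof.** By scaling we may work over $[2^{-M},1]$.

A product of $k\le M+2$ numbers $y_i\in[-1,1]$ can be computed in constant depth with mild gates, by an interpolation trick attributed to Ben-Or. The product is the coefficient of $t^k$ in $\prod_i(1+ty_i)$. So it is a linear combination of the values $\exp(\sum_i\ln(1+ty_i))$ at $t=j/(2k)$, $0\le j\le k$. These logarithms and exponentials are mild by their Taylor series.

Now put
$$a(x)=\frac1{M+1}\sum_{j=0}^M\sin^2(2^jx).$$
Some $2^jx$ lies in $[\frac12,1]$, and therefore $\frac1{5(M+1)}\le a(x)\le1$. By the geometric series, the gate computing $1/a$ from $a$ is mild. Repeated use of the double angle formula gives
$$\frac1x=\frac1{a(x)}\cdot\frac1{M+1}\sum_{j=0}^M2^j\,\frac{\sin x}x\,\sin(2^jx)\prod_{i=0}^{j-1}\cos(2^ix).$$
Here $(\sin x)/x$ is mild and $\cos(2^ix)=1-2\sin^2(2^{i-1}x)$. The outer product is a difference of two squares. So the right side is computed in constant depth by sine gates and mild gates. □

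Our last construction moves all divisions to the end of the circuit. Like the elimination of divisions in (Strassen, 1973), it recovers a polynomial from its behavior near a single point.

**Proposition 4.1** *Let $\Gamma$ satisfy (P) and (Q). A $\{\rho\}$-circuit $C$ of depth $d\ge2$, with cost at most $S$ and at most $2^S$ inputs, can be approximated with error $2^{-S}$ by a $\Gamma$-circuit of depth $d+O(1)$ and cost $(S+1)^{O(d)}$.*

**Proof.** Define $Q_0=1$ and
$$Q_\ell=Q_{\ell-1}\prod_{v\text{ a gate of level }\ell}Q_{\ell-1}^2(1+u_v^2).$$
By induction, $Q_\ell$ and $Q_\ell\,y$ are polynomials of degree at most $(2S+1)^\ell$, whenever $y$ is the value of a source or of a gate of level at most $\ell$.

Put $M=(2S+1)^{d-1}$, $Q=Q_{d-1}$ and $N=Q\cdot F_C$. Then $Q$ and $N$ are polynomials of degree at most $M$. Moreover $Q=\prod_v(1+u_v^2)^{e_v}$ with non-negative integers $e_v$ whose sum is at most $M$. Hence $0\le\ln Q\le\mathrm{poly}(M)$ on the cube.

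Each $u_v$ is $2^{O(dS)}$-Lipschitz. So we can choose a power of two $h=2^{-\mathrm{poly}(M)}$ with $Mh\le1$ such that
$$|u_v(jhx)-u_v(0)|\le\tfrac14\qquad\text{for }0\le j\le M\text{ and }x\in[-1,1]^n.$$
Lagrange interpolation along the line through $0$ and $x$ gives
$$Q(x)=\sum_{j=0}^M\lambda_jQ(jhx),\qquad N(x)=\sum_{j=0}^M\lambda_jN(jhx).\tag5$$
The $\lambda_j$ are fractions of $\mathrm{poly}(M)$ bits and do not depend on $x$.

We run $M+1$ copies of $C$ in parallel, on the inputs $jhx$. Next to each gate $\rho(u_v)$ we place a gate $\ln(1+u_v^2)$. Both functions are holomorphic on the unit disc around the real number $u_v(0)$, and bounded by $2^{O(S)}$ on the concentric disc of radius $3/4$. Thus all these gates are mild.

One further level of mild gates computes $Q(jhx)=\exp(\sum_ve_v\ln(1+u_v(jhx)^2))$. A level of squaring gates then gives the products $N(jhx)=Q(jhx)F_C(jhx)$. By (5), $Q(x)$ and $N(x)$ are now available as affine combinations. We apply (Q) to $2Q(x)\ge2$ and multiply by $2N(x)$. Only a constant number of levels has been added, and the cost is $\mathrm{poly}(M)$. □

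**Proof of Theorem 1.3.** We may assume $2\le d\le s$. By Theorem 1.1(b) we approximate the spline circuit, with error $2^{-s-1}$, by a $\{\rho\}$-circuit of depth at most $d$ and cost $S$, where $s+1\le S=\mathrm{poly}(s)$. Proposition 4.1 then gives (a).

For (b) cut the $d-1$ levels of gates into blocks of $B$ consecutive levels, the last block possibly being shorter. Each gate is a function of the sources and of the gates in earlier blocks, all of which have values in $[-1,1]$. This function is computed by a $\{\rho\}$-circuit with at most $B$ levels of gates. After rescaling its inputs, we approximate it by Proposition 4.1 for all arguments in $[-2,2]$.

Errors are amplified by at most $2^{O(dS)}$ in total. So it suffices to apply the proposition with $O(dS)$ in place of $S$, and the total cost is $(s+1)^{O(B)}$. Each block adds at most $c$ levels, with $c$ independent of $B$. For $B=\lceil c/\varepsilon\rceil$ the depth is at most $(1+\varepsilon)d+c$. □

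**Remark 4.1** *By Proposition 3.2 of [DS], the sigmoid does not simulate the sine function. So the sine function is strictly stronger than the sigmoid under their reducibility.*

## 5 Conclusions and Open Problems

The constant factor in the depth of the simulations of [DS] can be replaced by a single additional layer for all standard gate functions. Whether this layer is needed depends on whether the gate function is one-sided or two-sided. For Lipschitz-bound $2^{s^k}$ with $1<k<2$, omitting it forces size $2^{s^{\Omega(1)}}$ for one-sided gates at every fixed depth.

We leave two questions open.

- Does Theorem 1.2(a) hold for $d\ge3$ with an arbitrary Lipschitz-bound $2^{\mathrm{poly}(s)}$? Our proof uses only that the processed layers are holomorphic and bounded. A different argument seems necessary, since with Lipschitz-bound $2^{s^{O(d)}}$ Proposition 4.1 needs just one gate that is not mild.
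- Does the sine function simulate splines in depth $d+O(1)$ with a polynomial size bound whose exponent is independent of $d$?
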